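# The Limit Law of Speedy Q-Learning: Policy-Dependent Noise and a Bias in the Choice of Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which policy speedy Q-learning (SQL) selects when several policies are optimal or nearly optimal. For every finite discounted Markov decision process (MDP), we prove that each limit of the rescaled error of SQL is a piecewise linear function of a diffusion whose variance depends on the current greedy policy. The limit is unique under a non-degeneracy condition, which holds, for example, whenever the rewards are noisy. A model-based learner selects each of two tied policies with probability $1/2$. We show that SQL selects them with probabilities inversely proportional to two explicit noise levels, although it samples all actions equally often. This bias can outweigh a real difference in value. In a five-state MDP with a small action gap $g$ and discount factor $\gamma$ close to one, the model-based learner finds the optimal policy from $O(1/g^2)$ samples. SQL, even if started at the exact solution, prefers the wrong policy at most of its iterations until their number is of order $1/((1-\gamma)^2g^2)$.

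## 1. Introduction

Many reinforcement learning methods estimate the optimal action-value function $Q^*$ of an MDP and then act greedily. Model-based methods solve the empirical MDP, while model-free methods such as Q-learning (Watkins, 1989) update a table and discard each sample. The usual way to compare them is by the size of their errors. When the gap between two actions is comparable to that size, however, the policy returned depends on the whole distribution of the error.

Azar et al. (2011) introduced SQL to accelerate Q-learning. Its iterate is the average

$$Q_k=\frac1k\sum_{j<k}D_j,\qquad D_j=j\,\mathcal T_jQ_j-(j-1)\,\mathcal T_jQ_{j-1},$$

where $\mathcal T_j$ is a one-sample Bellman operator. They showed that $D_j$ stays bounded and deduced an error of order $(1-\gamma)^{-2}k^{-1/2}$, up to logarithms. That argument needs no information on what $D_j$ is. Since every action is sampled once per iteration, and the sampling errors form a martingale, one might expect two equally good actions to be chosen equally often.

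In this paper we find the limit law of SQL and show that this expectation is false. While the greedy policy $\pi$ stays fixed,

$$D_j(x,a)=R_j(x,a)+\gamma D_{j-1}\big(y,\pi(y)\big),$$

where $R_j(x,a)$ and $y$ are the sampled reward and next state. Thus $D_j$ is a simulated return of $\pi$, and it keeps fluctuating however close $Q_j$ is to $Q^*$. Optimal policies have the same expected returns, but their returns fluctuate differently. The accumulated noise therefore determines the greedy policy, and the greedy policy determines the size of the new noise. SQL lingers at policies under which the comparison between actions is quiet.

Simulating returns by composing random maps backwards in time is the idea behind coupling from the past (Propp and Wilson, 1996), and Kalathil et al. (2021) used it for empirical value iteration. A preference for quiet actions is also known as the hot stove effect (Denrell and March, 2001). That effect arises because the learner stops sampling actions that look bad, which cannot happen here.

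Section 2 fixes the notation. Section 3 states the results and compares them with earlier work, and Section 4 works out examples. The proofs are in Section 5, and open questions are in Section 6.

## 2. Preliminaries

An MDP has finite sets $\mathcal X$ of states and $\mathcal Z$ of state-action pairs, a transition kernel $P$, mean rewards $r$, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. We write $\beta=1/(1-\gamma)$, $\|\cdot\|$ for the supremum norm, and $(\mathcal MQ)(x)=\max_aQ(x,a)$. The mean and variance of $V(y)$ for $y\sim P(\cdot|z)$ are $(PV)(z)$ and $\operatorname{Var}_z(V)$.

Policies are stationary and deterministic, and we identify a policy with its set of pairs. Put $(\pi Q)(x)=Q(x,\pi(x))$ and $\Gamma_\pi=(I-\gamma P\pi)^{-1}$. Let $V^*=\mathcal MQ^*$, and let $\mathcal Z^*$ be the set of pairs with $Q^*(x,a)=V^*(x)$. The optimal policies are those contained in $\mathcal Z^*$.

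**Assumption A1 (Independent samples)** *For each $k\in\mathbb Z$ and $z\in\mathcal Z$ there are a reward $R_k(z)\in[0,1]$, with mean $r(z)$ and variance $\sigma_R^2(z)\ge0$, and a next state $y_k(z)\sim P(\cdot|z)$. All these variables are independent.*

Algorithms use only the samples with $k\ge0$.

Let $\mathcal C\subseteq\mathcal Z$ contain a pair at every state, and let $\mathcal M_{\mathcal C}$ maximize over the actions in $\mathcal C$. For a reward vector $u\in\mathbb R^{\mathcal Z}$, let $\mathsf Q_{\mathcal C}(u)$ be the solution of $Q=u+\gamma P\mathcal M_{\mathcal C}Q$. It equals $\max_{\pi\subseteq\mathcal C}\Gamma_\pi u$ (Puterman, 1994). Hence it is convex, piecewise linear, positively homogeneous and $\beta$-Lipschitz in $u$.

We set $\Psi=\mathsf Q_{\mathcal Z^*}$. Let $\mathcal C(u)\subseteq\mathcal Z^*$ be the set of pairs that attain $\mathcal M_{\mathcal Z^*}\Psi(u)$, and let $\pi[u]$ be the first policy contained in $\mathcal C(u)$, in a fixed order. Thus $\pi[u]$ is a best policy for the reward $u$ among the policies that are optimal for $r$.

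**Definition 1 (Return Field)** *The return field of an optimal policy $\pi$ is the unique bounded solution of*

$$G^\pi_k(z)=R_k(z)+\gamma(\pi G^\pi_{k-1})(y_k(z)),\qquad k\in\mathbb Z. \tag{1}$$

*Its noise variance is $\sigma_\pi^2(z)=\sigma_R^2(z)+\gamma^2\,\mathbb E\operatorname{Var}_z(\pi G_0^\pi)$.*

So $G_k^\pi(z)$ is the return of a trajectory that starts at $z$, follows $\pi$, and uses the samples $k,k-1,\dots$ in turn. Trajectories that meet stay together. The sequence $(G^\pi_k)$ is stationary and ergodic with mean $Q^*$. With $\sigma_*^2(z)=\sigma_R^2(z)+\gamma^2\operatorname{Var}_z(V^*)$, it follows that

$$\sigma_\pi^2(z)=\sigma_*^2(z)+\gamma^2\,\mathbb E\operatorname{Var}_z(\pi G_0^\pi-V^*)\ \ge\ \sigma_*^2(z). \tag{2}$$

The next assumption is used only to show that the limit is unique.

**Assumption A2 (Non-degeneracy)** *The set $\mathcal Z_+=\{z:\sigma_\pi(z)>0\}$ is the same for all optimal policies $\pi$.*

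By (2), A2 holds if every pair either has $\sigma_*(z)>0$ or has a deterministic reward and next state.

## 3. The Limit Law of Speedy Q-Learning

We first describe the two estimators, then state the results, and finally relate them to the literature.

### 3.1 Synchronous SQL and Model-Based Value Iteration

Let $\mathcal T_kQ(z)=R_k(z)+\gamma(\mathcal MQ)(y_k(z))$. From a fixed $Q_{-1}=Q_0$ with $\|Q_0\|\le\beta$, SQL computes

$$Q_{k+1}=\frac{k}{k+1}Q_k+\frac1{k+1}\big(k\,\mathcal T_kQ_k-(k-1)\,\mathcal T_kQ_{k-1}\big).$$

Model-based Q-value iteration (QVI) returns the optimal action-value function $\widehat Q_N$ of the empirical MDP built from the first $N$ samples of each pair.

To cover near-ties, we fix $h\in\mathbb R^{\mathcal Z}$ and, in a run of length $N$, add $h(z)/\sqrt N$ to every reward observed at $z$. The symbols $Q^*$, $\mathcal Z^*$, $G^\pi$ and $\sigma_\pi$ continue to refer to the unperturbed MDP. Taking $h=0$ gives a fixed MDP.

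For QVI, the delta method gives

$$\sqrt N(\widehat Q_N-Q^*)\Rightarrow\Psi\big(h+\operatorname{diag}(\sigma_*)\,\xi\big), \tag{3}$$

where $\xi$ is a standard Gaussian vector. We recall the argument in Section 5.

### 3.2 Main Theoretical Results

Define the rescaled error of SQL by $U^N_t=\lfloor Nt\rfloor N^{-1/2}(Q_{\lfloor Nt\rfloor}-Q^*)$ for $t\in[0,1]$. In particular, $U_1^N=\sqrt N(Q_N-Q^*)$.

**Theorem 2 (Limit Law of SQL)** *Let A1 hold. The processes $U^N$ are tight, and every limit in distribution has the form $\Psi(Y)$, where $Y$ is a weak solution of*

$$dY_t=h\,dt+\operatorname{diag}\big(\sigma_{\pi[Y_t]}\big)\,dB_t,\qquad Y_0=0, \tag{4}$$

*and $B$ is a standard Brownian motion in $\mathbb R^{\mathcal Z}$. If A2 also holds and $h$ vanishes outside $\mathcal Z_+$, then the law of $Y$ is unique and $U^N\Rightarrow\Psi(Y)$.*

The following two corollaries do not need A2.

**Corollary 3 (Unique Optimal Policy)** *Let A1 hold, let $h=0$, and let $\pi$ be the only optimal policy. Then $\sqrt N(Q_N-Q^*)$ converges to a centered Gaussian vector with covariance $\Gamma_\pi\operatorname{diag}(\sigma_\pi^2)\Gamma_\pi^\top$. The diagonal entries of this matrix are at most $\beta^3/2$.*

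**Corollary 4 (Over-Estimation)** *Let A1 hold and let $h=0$. For every pair $z$,*

$$\liminf_{N\to\infty}\sqrt N\,\mathbb E\big[Q_N(z)-Q^*(z)\big]\ \ge\ \lim_{N\to\infty}\sqrt N\,\mathbb E\big[\widehat Q_N(z)-Q^*(z)\big]\ \ge\ 0.$$

Now suppose there are exactly two optimal policies $\pi_0$ and $\pi_1$, in this order. They differ at one state, where they use pairs $z_0$ and $z_1$. Put

$$w=\Gamma_{\pi_0}(z_1,\cdot)-\Gamma_{\pi_0}(z_0,\cdot),\qquad \mu=w\cdot h,$$

$$\tau_i^2=\sum_zw(z)^2\sigma_{\pi_i}^2(z),\qquad \tau_*^2=\sum_zw(z)^2\sigma_*^2(z).$$

In the perturbed MDP, the advantage of $z_1$ over $z_0$ under $\pi_0$ is $\mu/\sqrt N$. So if $\mu>0$, then $\pi_1$ is its only optimal policy for large $N$.

**Theorem 5 (Choice Between Two Policies)** *Let A1 hold, with exactly two optimal policies and $\tau_*>0$. Then the solution of (4) is unique in law. The probability that QVI selects $\pi_1$ tends to $\Phi(\mu/\tau_*)$, where $\Phi$ is the standard normal distribution function. The probability that SQL selects $\pi_1$ tends to a limit $p(\mu)$, which is nondecreasing in $\mu$ and satisfies*

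$$\int_0^\infty e^{-t}p(\mu\sqrt t)\,dt=\frac{a_1}{a_0+a_1}, \tag{5}$$

*where*

$$a_0=\frac{\sqrt{\mu^2+2\tau_0^2}-\mu}{\tau_0^2},\qquad a_1=\frac{\sqrt{\mu^2+2\tau_1^2}+\mu}{\tau_1^2}.$$

*In particular,*

$$p(0)=\frac{\tau_0}{\tau_0+\tau_1},\qquad\text{and}\qquad p(\mu)\le\frac{8(\mu+\tau_0)}{\tau_1}\quad\text{for }\mu\ge0. \tag{6}$$

When $\tau_0\ll\mu\ll\tau_1$, QVI is almost always right and SQL is almost always wrong. The last result shows that this happens at finite sample sizes. It concerns a five-state MDP $M_g$, defined in Section 4, in which one action has advantage $g$ over its only alternative.

**Theorem 6 (Finite-Time Preference for the Wrong Policy)** *There is an absolute constant $C$ such that the following holds for all $\gamma\in[1/2,1)$, $g\in(0,1/2]$ and $N\ge1$. On $M_g$, QVI selects the optimal policy with probability at least $1-e^{-2Ng^2}$. SQL, started at the optimal action-value function of $M_g$, satisfies*

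$$\frac1N\sum_{k=1}^N\mathbb P\big(\text{the optimal policy is greedy for }Q_k\big)\le C\left[\Big(g+\frac1{\sqrt N}\Big)\Big(1+\frac{\sqrt N}{\beta}\Big)+\frac{\log\beta}N\right].$$

For small $g$ and large $\beta$, the right side is small throughout the range $\log\beta\ll N\ll\beta^2/g^2$. In that range SQL chooses worse than a coin toss.

### 3.3 Relation to the Existing Results

#### 3.3.1 A Comparison with Limit Theorems for Q-Learning

Devraj and Meyn (2017) remarked that standard stochastic approximation theory does not yield the asymptotic covariance of SQL. Devraj et al. (2019) computed the covariance of a linear momentum recursion of the same type. This is the closest earlier result, and the covariance in Corollary 3 is its counterpart for SQL without ties. A linear analysis cannot see changes of the greedy policy, which are the subject of Theorems 2, 5 and 6.

Li et al. (2023) proved a Gaussian functional limit theorem for averaged Q-learning, under a condition that holds when the optimal policy is unique. Mou et al. (2022) combined a correction like that of SQL with a small step size and obtained instance-optimal bounds. Zhang and Xie (2026) allow ties, and show that they give constant-step Q-learning a bias of the order of the square root of the step size. In these results the leading noise is the noise at the solution, and ties act through the non-smooth mean operator. For SQL, ties change the noise itself.

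The one-dimensional process behind Theorem 5 is the oscillating Brownian motion of Keilson and Wellner (1978), with a drift. Diffusion limits with discontinuous coefficients were studied by Krylov and Liptser (2002), among others. The main obstacle in such limits is the time spent on the discontinuities. Lemma 10 removes this obstacle for SQL without any ellipticity assumption.

#### 3.3.2 SQL vs. Model-Based Q-Value Iteration

The bound of Azar et al. (2011) corresponds to a variance of order $\beta^4$, while the minimax order is $\beta^3$ (Azar et al., 2013). Corollary 3 gives the order $\beta^3$ asymptotically on each MDP without ties. None of these bounds says which of two close policies is chosen. Table 1 collects the differences between the two methods.

| | SQL | Model-based QVI |
|---|---|---|
| Limit of the error | $\Psi$ of the diffusion (4) | $\Psi$ of a Gaussian vector |
| Noise variance | $\sigma_\pi^2$, for the current greedy $\pi$ | $\sigma_*^2$ |
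| Probability of $\pi_1$ at a tie | $\tau_0/(\tau_0+\tau_1)$ | $1/2$ |
| Samples to become reliably right on $M_g$ | $\Omega(\beta^2/g^2)$ | $O(1/g^2)$ |

Table 1: SQL and QVI on the same samples. The last row is for small $g$ and large $\beta$.

## 4. Examples

Symmetry often produces exact ties. For instance, the grid world in the extended version of Azar et al. (2011) is symmetric in its diagonal, so every non-absorbing diagonal state has at least two optimal actions. Below we evaluate Theorem 5 in two smaller problems with deterministic rewards.

**One Decision State:** Let a state $x$ have two tied actions, and let all other states be absorbing with one action. If action $a$ returns to $x$ with probability $q_a$, then (2) gives

$$\tau_i^2=\tau_*^2+\gamma^2\operatorname{Var}\big(G_0^{\pi_i}(z_i)\big)\sum_aw(x,a)^2q_a(1-q_a).$$

If $\tau_*$ and the last sum are positive, SQL favors the policy whose return has the smaller variance.

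For a concrete case, let action 0 pay $1$ and move to a state of value zero. Let action 1 pay $1-\gamma q$, stay at $x$ with probability $q\in(0,1)$, and otherwise move to that state. Then

$$\frac{\tau_1^2}{\tau_0^2}=\frac{1-\gamma^2q^2}{1-\gamma^2q}.$$

As $\gamma\to1$ and then $q\to1$, the probability of selecting action 1 tends to $\sqrt2-1$.

**Delayed Gamble:** The MDP $M_g$ has states $x_1,\dots,x_5$, and only $x_1$ has two actions.

| Pair | Reward | Next state |
|---|---|---|
| $z_0=(x_1,0)$ | $1/2$ | $x_3$ |
| $z_1=(x_1,1)$ | $1/2+g$ | $x_1$ or $x_2$, equally likely |
| $x_2$ | $1/2$ | $x_3$ |
| $x_3$ | $1/2$ | $x_4$ or $x_5$, equally likely |
| $x_4$ | $1$ | $x_4$ |
| $x_5$ | $0$ | $x_5$ |

In $M_0$ the first three states have value $\beta/2$ under both policies. Only $z_1$ and $x_3$ have random transitions, and $w(z_1)=1$, $w(x_3)=-\gamma(1-\gamma)$. The centered returns at $x_3$ are independent variables $\zeta_k=\pm\gamma\beta/2$, with variance $v=\gamma^2\beta^2/4$. The centered return at $x_2$ is $\gamma\zeta_{k-1}$.

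Under $\pi_0$, the returns at $x_1$ and $x_2$ coincide. So $\sigma_{\pi_0}(z_1)=0$ and $\tau_0=\tau_*=\gamma^2/2$.

Under $\pi_1$, the centered return at $x_1$ is $\gamma^{L+1}\zeta_{k-L-1}$, where $\mathbb P(L=l)=2^{-l}$ for $l\ge1$, independently of $\zeta$. Hence $\sigma_{\pi_1}^2(z_1)=\frac14\gamma^4v\,(1+\mathbb E\gamma^{2L})$, and

$$\frac{\tau_1^2}{\tau_0^2}=1+\frac{\gamma^2\beta^2}{2(2-\gamma^2)}.$$

At $\gamma=0.99$, the limiting probability that SQL selects $\pi_1$ is about $0.014$.

Now let $g=\theta\tau_0/\sqrt N$ with $\theta>0$, so that $\pi_1$ is strictly better. In the limit, QVI selects it with probability $\Phi(\theta)$. By (6), the last iterate of SQL selects it with probability at most $16(1+\theta)/(\gamma\beta)$.

## 5. Analysis

The proof of Theorem 2 has four steps. **(i)** Lemma 7 writes $kQ_k$ as the exact solution of an MDP with perturbed rewards. **(ii)** Lemma 8 shows that the increments of SQL follow a return field. **(iii)** Lemma 9 extracts a limit of the perturbation. **(iv)** Lemma 10 shows that this limit spends no time on ties between policies with different return fields. Theorems 5 and 6 are proved in Sections 5.1 and 5.2.

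Let $S_k=kQ_k$, $W_0=\mathcal MQ_0$, and $W_k=\mathcal MS_k-\mathcal MS_{k-1}$ for $k\ge1$. The update rule becomes

$$S_{k+1}=S_k+D_k,\qquad D_k(z)=R_k(z)+h(z)/\sqrt N+\gamma W_k(y_k(z)). \tag{7}$$

Let $\mathcal F_k$ be generated by the samples with index less than $k$, and define

$$E_k=\sum_{j=0}^{k-1}\big(D_j-\mathbb E[D_j|\mathcal F_j]\big),\qquad Y^N_k=\frac{E_k}{\sqrt N}+\frac{kh}N.$$

Given $\mathcal F_k$, the coordinates of $D_k$ are independent, with variances

$$v_k(z)=\sigma_R^2(z)+\gamma^2\operatorname{Var}_z(W_k).$$

Put $b=\beta(1+\|h\|)$. Until Section 5.2, constants $C$ depend only on the MDP and $h$.

We use two facts, both checked by substitution in the Bellman equation.

**(F1)** Let $\pi\subseteq\mathcal C$. If $(\Gamma_\pi u')(x,a)=(\pi\Gamma_\pi u')(x)$ for all $(x,a)\in\mathcal C$, then $\mathsf Q_{\mathcal C}(u+u')=\mathsf Q_{\mathcal C}(u)+\Gamma_\pi u'$ for every $u$.

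**(F2)** There is $c_0>0$ such that, for $k>0$ and $\|u\|\le c_0k$, we have $\mathsf Q_{\mathcal Z}(kr+u)=kQ^*+\Psi(u)$, and the set of greedy pairs of this function is $\mathcal C(u)$. It suffices that $2\beta c_0$ be less than every positive gap $V^*(x)-Q^*(x,a)$.

These facts also explain (3). If $\hat r$ and $\widehat P$ are the empirical unperturbed rewards and transitions, then

$$\widehat Q_N=\mathsf Q_{\mathcal Z}\big(\hat r+h/\sqrt N+\gamma(\widehat P-P)\mathcal M\widehat Q_N\big).$$

So $\sqrt N(\widehat Q_N-Q^*)$ is bounded in $L^2$, and (3) follows from (F2) and the central limit theorem.

The first lemma rearranges the stability and error identities of Azar et al. (2011).

**Lemma 7 (SQL Solves a Perturbed MDP)** *For all $k\ge0$, we have $\|W_k\|\le b$, $\|D_k\|\le b$, and*

$$S_k=\mathsf Q_{\mathcal Z}\big(kr+\sqrt N\,Y_k^N+\rho_k\big),\qquad\text{where }\|\rho_k\|\le2b.$$

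**Proof** If $a$ is greedy at $x$ for $S_k$ and $a'$ is greedy at $x$ for $S_{k+1}$, then

$$D_k(x,a)\le W_{k+1}(x)\le D_k(x,a'). \tag{8}$$

Thus $\|W_{k+1}\|\le\|D_k\|\le1+\|h\|+\gamma\|W_k\|$, and the bounds follow by induction. Summing (7) and using $\sum_{j<k}W_j=\mathcal MS_k+W_0-W_k$ gives

$$S_k=kr+\sqrt N\,Y^N_k+\gamma P(W_0-W_k)+\gamma P\mathcal MS_k.$$

Take $\rho_k=\gamma P(W_0-W_k)$. ∎

Call $\mathcal C\subseteq\mathcal Z^*$ *coherent* if, for some $\pi\subseteq\mathcal C$, almost surely $G_k^\pi(x,a)=(\pi G_k^\pi)(x)$ for all $(x,a)\in\mathcal C$ and all $k$. In that case $G^\pi$ solves (1) for every policy in $\mathcal C$. So all these policies have the same return field and the same noise variance.

**Lemma 8 (Tracking of Returns)** *Let $\mathcal C$ be coherent and $\pi\subseteq\mathcal C$. If $k\ge\ell$ and the greedy pairs of $S_j$ lie in $\mathcal C$ for $k-\ell\le j\le k$, then*

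$$\|W_k-\pi G^\pi_{k-1}\|\le2b\gamma^\ell+\beta\|h\|/\sqrt N.$$

**Proof** For $k-\ell\le j<k$, coherence and (8) give $\|W_{j+1}-\pi G_j^\pi\|\le\|D_j-G_j^\pi\|$. By (1) and (7), the right side is at most $\gamma\|W_j-\pi G^\pi_{j-1}\|+\|h\|/\sqrt N$. Iterate $\ell$ times. ∎

Let $A_k^N=N^{-1}\sum_{j<k}v_j$. We view $Y^N$ and $A^N$ as continuous paths on $[0,1]$, interpolating linearly between the times $k/N$. Define

$$O_{\mathcal C}=\{u:\mathcal C(u)\subseteq\mathcal C\},\qquad F_{\mathcal C}=\{u:\mathcal C(u)=\mathcal C\}.$$

By continuity of $\Psi$, the set $O_{\mathcal C}$ is open and $F_{\mathcal C}$ is relatively closed in it. A *cutoff for $\mathcal C$* is a continuous function with values in $[0,1]$ and compact support in $O_{\mathcal C}$. The indicator of $F_{\mathcal C}$ is a pointwise limit of cutoffs.

**Lemma 9 (Limit Points)**

*(a) The pairs $(Y^N,A^N)$ are tight. In any limit $(Y,A)$, the path $A$ is Lipschitz, and $Y_t-ht$ is a continuous martingale with covariation $\operatorname{diag}(A_t)$.*

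*(b) $\max_{k\le N}\|N^{-1/2}(S_k-kQ^*)-\Psi(Y_k^N)\|\to0$ in probability.*

*(c) Fix $\ell$ and a cutoff $\varphi$ for $\mathcal C$. For all large $N$, if $k\ge N^{2/3}$ and $\varphi(Y^N_k)>0$, then the greedy pairs of $S_j$ lie in $\mathcal C$ whenever $|j-k|\le\ell$.*

**Proof** (a) The increments of $E$ are bounded, so $\mathbb E\|E_k-E_j\|^4\le C(k-j)^2$. The paths $A^N$ are uniformly Lipschitz. This gives tightness. The processes $E_k(z)$ and $E_k(z)E_k(z')-\mathbf 1_{z=z'}\sum_{j<k}v_j(z)$ are martingales. After rescaling they are bounded in $L^2$, so their limits are martingales too.

(b) For $k\le N^{2/3}$, Lemma 7 bounds the difference by $2\beta(\|Y_k^N\|+b/\sqrt N)$, whose maximum over these $k$ tends to zero by (a). With probability tending to one, (F2) applies to all larger $k\le N$, and then the difference is at most $2\beta b/\sqrt N$.

(c) The point $Y_j^N+\rho_j/\sqrt N$ is within $C(\ell+1)/\sqrt N$ of the support of $\varphi$. So it is bounded and, for large $N$, lies in $O_{\mathcal C}$. Since $\sqrt N=o(j)$, Lemma 7 and (F2) give the claim. ∎

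Fix a subsequence along which $(Y^N,A^N)\Rightarrow(Y,A)$. Define finite measures on $\mathbb R^{\mathcal Z}$ by

$$\nu(\varphi)=\mathbb E\int_0^1\varphi(Y_t)\,dt,\qquad\nu_z(\varphi)=\mathbb E\int_0^1\varphi(Y_t)\,dA_t(z).$$

For a cutoff $\varphi$, these integrals are bounded continuous functions of the paths, because the integrators are uniformly Lipschitz. Also, $Y^N$ moves by $O(N^{-1/2})$ per step. Hence, for each fixed $j\ge0$,

$$\frac1N\sum_{k<N}\mathbb E\,\varphi(Y_k^N)\to\nu(\varphi),\qquad\frac1N\sum_{k<N}\mathbb E\big[\varphi(Y_k^N)v_{k+j}(z)\big]\to\nu_z(\varphi). \tag{9}$$

Near a tie the greedy policy may change at every step, and Lemma 8 is then useful only if the tie is coherent. The next lemma shows that no other ties matter.

**Lemma 10 (Persistent Ties Are Coherent)** *If $\nu(F_{\mathcal C})>0$, then $\mathcal C$ is coherent.*

**Proof** Write $F=F_{\mathcal C}$, fix $\pi\subseteq\mathcal C$, and let $\mathcal N=\{z:\nu_z(F)>0\}$. Let $m(z)$ be the row $\Gamma_\pi(z,\cdot)$ with its entries outside $\mathcal N$ set to zero, and put $m(x)=m(x,\pi(x))$.

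*Step 1: $m(x,a)=m(x)$ for all $(x,a)\in\mathcal C$.*

Let $w'=\Gamma_\pi((x,a),\cdot)-\Gamma_\pi((x,\pi(x)),\cdot)$. For $u\in F$ we have $\Psi(u)=\Gamma_\pi u$, and so $w'\cdot u=0$. By the occupation times formula (Revuz and Yor, 1999, Chapter VI), the semimartingale $w'\cdot Y$ accumulates no quadratic variation while it equals zero. Therefore $\sum_zw'(z)^2\nu_z(F)=0$, which means that $w'$ vanishes on $\mathcal N$.

*Step 2: if $z\notin\mathcal N$, then the reward at $z$ is deterministic, and both $V^*$ and $m$ are constant on the support of $P(\cdot|z)$.*

The first claim follows from $\sigma_R^2(z)\nu(F)\le\nu_z(F)=0$. For the second, take $y\ne y'$ in the support, and put $\alpha=V^*(y)-V^*(y')$ and $d=m(y)-m(y')$.

Fix $\ell\ge1$ and a cutoff $\varphi$ for $\mathcal C$. Let $N\ge\ell^2$ be large, and suppose $k\ge N^{2/3}$ and $\varphi(Y_k^N)>0$. By Lemma 9(c), we may replace $\mathsf Q_{\mathcal Z}$ by $\mathsf Q_{\mathcal C}$ in Lemma 7 at the times $k$ and $k+\ell$. With $\Delta=E_{k+\ell}-E_k$, the two reward vectors differ by

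$$\big(\ell r+\Delta\mathbf 1_{\mathcal N}\big)+\big(\Delta\mathbf 1_{\mathcal N^c}+\ell h/\sqrt N+\rho_{k+\ell}-\rho_k\big).$$

By Step 1 and $\mathcal C\subseteq\mathcal Z^*$, (F1) applies to the first bracket. The Lipschitz bound applies to the second. So for every state $x$,

$$\Big|\sum_{j=k+1}^{k+\ell}W_j(x)-\ell V^*(x)-m(x)\cdot\Delta\Big|\le C\big(1+\|\Delta\mathbf 1_{\mathcal N^c}\|\big).$$

Apply this at $y$ and $y'$. Since $v_j(z)\ge\gamma^2P(y|z)P(y'|z)(W_j(y)-W_j(y'))^2$, the Cauchy–Schwarz inequality gives

$$(\ell\alpha+d\cdot\Delta)^2\le C\Big(1+\sum_{z'\notin\mathcal N}\Delta(z')^2+\ell\sum_{j=k+1}^{k+\ell}v_j(z)\Big).$$

Multiply by $\varphi(Y_k^N)$, take expectations, and average over $k$. Given $\mathcal F_k$, the coordinates of $\Delta$ are centered and uncorrelated, and $\Delta(z')$ has variance $\sum_{j=k}^{k+\ell-1}\mathbb E[v_j(z')|\mathcal F_k]$. By (9),

$$\ell^2\alpha^2\nu(\varphi)+\ell\sum_{z'\in\mathcal N}d(z')^2\nu_{z'}(\varphi)\le C\Big(1+\ell^2\sum_{z'\notin\mathcal N}\nu_{z'}(\varphi)\Big),$$

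with $C$ independent of $\ell$ and $\varphi$. Let $\varphi\to\mathbf 1_F$, so that the right side tends to $C$. Then let $\ell\to\infty$. This forces $\alpha=0$ and $d=0$.

*Step 3: $m(z)$ determines the centered return $\widetilde G_k(z)=G_k^\pi(z)-Q^*(z)$.*

Every principal submatrix of $I-\gamma P\pi$ is strictly diagonally dominant, hence invertible. By the Schur complement formula, the $\mathcal N\times\mathcal N$ block of $\Gamma_\pi$ is invertible. So the vectors $m(z)$, $z\in\mathcal N$, are linearly independent.

If $z\notin\mathcal N$ and $z'=(y_k(z),\pi(y_k(z)))$, then Step 2 gives, almost surely,

$$m(z)=\gamma m(z'),\qquad\widetilde G_k(z)=\gamma\widetilde G_{k-1}(z').$$

Now follow the trajectory that defines $G_k^\pi(z)$, for any pair $z$. If it never enters $\mathcal N$, then $m(z)=0$ and $\widetilde G_k(z)=0$. If it first enters $\mathcal N$ at $z^\circ$ after $j\ge0$ steps, then

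$$m(z)=\gamma^jm(z^\circ),\qquad\widetilde G_k(z)=\gamma^j\widetilde G_{k-j}(z^\circ).$$

By linear independence, $m(z)$ determines which case occurs, and in the second case it determines $j$ and $z^\circ$. Hence pairs with the same $m$ have the same $\widetilde G_k$. Step 1 and $\mathcal C\subseteq\mathcal Z^*$ now show that $\mathcal C$ is coherent. ∎

For uniqueness we use the following theorem.

**Proposition 11 (Bass and Pardoux, 1987)** *Suppose $\mathbb R^n$ is divided into finitely many polyhedra. If the diffusion matrix is positive definite and constant on each of them, and the drift is bounded and measurable, then the associated martingale problem has exactly one solution from each starting point.*

**Proof of Theorem 2** Let $\nu(F_{\mathcal C})>0$, so that $\mathcal C$ is coherent by Lemma 10. Fix $\pi\subseteq\mathcal C$, a cutoff $\varphi$ for $\mathcal C$, a pair $z$ and a time $t$. We claim that

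$$\frac1N\sum_{k<Nt}\varphi(Y_k^N)\big(v_k(z)-\sigma_\pi^2(z)\big)\to0\quad\text{in }L^1. \tag{10}$$

Put $\bar v_k=\sigma_R^2(z)+\gamma^2\operatorname{Var}_z(\pi G^\pi_{k-1})$. By Lemmas 8 and 9(c), replacing $v_k(z)$ by $\bar v_k$ changes the left side by at most $C\gamma^\ell+o(1)$, for any fixed $\ell$. On a block of $\ell$ consecutive indices, $\varphi(Y_k^N)$ varies by $o(1)$. So the upper limit of the $L^1$ norm in (10) is at most

$$C\gamma^\ell+\mathbb E\Big|\frac1\ell\sum_{k=0}^{\ell-1}\bar v_k-\sigma_\pi^2(z)\Big|.$$

This tends to zero as $\ell\to\infty$ by the ergodic theorem, which proves (10).

Passing to the limit in (10), and then letting $\varphi\to\mathbf 1_{F_{\mathcal C}}$, we obtain almost surely

$$\int_0^t\mathbf 1_{F_{\mathcal C}}(Y_s)\,dA_s(z)=\int_0^t\mathbf 1_{F_{\mathcal C}}(Y_s)\,\sigma^2_{\pi[Y_s]}(z)\,ds.$$

If $\nu(F_{\mathcal C})=0$, both sides vanish because $A$ is Lipschitz. Summing over $\mathcal C$ gives $A_t=\int_0^t\sigma^2_{\pi[Y_s]}\,ds$. By martingale representation, $Y$ solves (4) on a possibly enlarged probability space. Lemma 9(b) then gives the first assertion.

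Under the additional hypotheses, the coordinates of any solution outside $\mathcal Z_+$ are zero. On $\mathbb R^{\mathcal Z_+}$ the diffusion matrix is positive definite, and it is constant on the cells of a finite hyperplane arrangement. The solution spends no time on the hyperplanes, by the occupation times formula. Proposition 11 gives uniqueness. ∎

**Proof of Corollary 3** Here $\Psi=\Gamma_\pi$ and (4) has constant coefficients, which gives the Gaussian limit. By (1), the variables $\widetilde G_k-\gamma P\pi\widetilde G_{k-1}$ are martingale differences with covariance $\operatorname{diag}(\sigma_\pi^2)$. Hence the limiting variance at $z$ equals $\sum_{k\in\mathbb Z}\operatorname{Cov}(G^\pi_0(z),G^\pi_k(z))$.

For $k\ge0$, the first $k$ rewards in $G_k^\pi(z)$ are independent of $G_0^\pi$, and the remaining discounted sum lies in $[0,\gamma^k\beta]$. So the $k$th covariance is at most $\gamma^{|k|}\beta^2/4$, and the sum is at most $(1+\gamma)\beta^3/4$. ∎

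**Proof of Corollary 4** We use a convex comparison in the manner of Hajek (1985). Let $f$ be smooth and convex with bounded derivatives, and put $f_t(u)=\mathbb Ef(u+\sqrt{1-t}\operatorname{diag}(\sigma_*)\xi)$. Each $f_t$ is convex. For any solution of (4), Itô's formula and (2) give

$$\mathbb Ef(Y_1)-f_0(0)=\frac12\,\mathbb E\int_0^1\sum_z\big(\sigma^2_{\pi[Y_t]}(z)-\sigma_*^2(z)\big)\,\partial^2_{zz}f_t(Y_t)\,dt\ \ge\ 0.$$

By mollification, the inequality also holds for $f=\Psi(\cdot)(z)$. For this function, $f_0(0)\ge0$ by Jensen's inequality. The rescaled error of SQL is bounded in $L^2$ by Lemma 7, as is that of QVI. So expectations converge along convergent subsequences, and the claim follows from Theorem 2 and (3). ∎

### 5.1 Proof of Theorem 5: The Choice Between Two Policies

We need one classical fact. Let $\tau(x)=\tau_0$ for $x\le0$ and $\tau(x)=\tau_1$ for $x>0$.

**Proposition 12 (Nakao, 1972; Le Gall, 1983)** *If $\tau_0,\tau_1>0$, the scalar equation*

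$$dX_t=\mu\,dt+\tau(X_t)\,dB'_t,\qquad X_0=0, \tag{11}$$

*has a pathwise unique strong solution. For a fixed Brownian motion $B'$, the solution is nondecreasing in $\mu$.*

By (2), $\tau_0$ and $\tau_1$ are at least $\tau_*>0$. The number $w\cdot u$ is the advantage of $z_1$ under $\pi_0$ for the reward $u$. So $\mathcal C(u)=\pi_0$ if $w\cdot u<0$, $\mathcal C(u)=\pi_1$ if $w\cdot u>0$, and $\pi[u]=\pi_0$ if $w\cdot u=0$.

Let $Y$ solve (4), put $X=w\cdot Y$, and let $i(t)=\mathbf 1_{X_t>0}$. Choose orthogonal matrices $\Omega_i$ with first columns $\operatorname{diag}(\sigma_{\pi_i})w/\tau_i$. Then $\widetilde B=\int\Omega_{i(t)}^\top dB_t$ is a Brownian motion, and $X$ solves (11) driven by its first coordinate. By Proposition 12, $X$ is a fixed function of $\widetilde B$. Hence so is

$$Y_t=ht+\int_0^t\operatorname{diag}(\sigma_{\pi_{i(s)}})\,\Omega_{i(s)}\,d\widetilde B_s.$$

This proves uniqueness in law.

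The process $X$ spends zero time at $0$. When $\mu=0$, scaling shows that $\mathbb P(X_t=0)$ does not depend on $t>0$, so it is zero. By Girsanov's theorem, $\mathbb P(X_1=0)=0$ for every $\mu$. Lemma 7 and (F2) now show that SQL selects $\pi_1$ with probability tending to $p(\mu)=\mathbb P(X_1>0)$. The same reasoning, applied to the Gaussian perturbation in (3), gives $\Phi(\mu/\tau_*)$ for QVI.

The function $p$ is nondecreasing by Proposition 12, and $\mathbb P(X_t>0)=p(\mu\sqrt t)$ by scaling. Define

$$f(x)=\begin{cases}\dfrac{a_1}{a_0+a_1}\,e^{a_0x},&x\le0,\\[2mm]1-\dfrac{a_0}{a_0+a_1}\,e^{-a_1x},&x>0.\end{cases}$$

This function is bounded, has a Lipschitz derivative, and satisfies $\frac12\tau^2f''+\mu f'-f=-\mathbf 1_{x>0}$ away from zero. So $e^{-t}f(X_t)+\int_0^te^{-s}\mathbf 1_{X_s>0}\,ds$ is a bounded martingale. Comparing its means at $0$ and $\infty$ gives (5), and setting $\mu=0$ gives $p(0)$.

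For $\mu\ge0$, monotonicity and (5) give $p(\mu)\le e\,a_1/a_0$. We have

$$\frac1{a_0}=\frac{\sqrt{\mu^2+2\tau_0^2}+\mu}2\le\mu+\tau_0.$$

If $\mu\le\tau_1$, then $a_1\le(1+\sqrt3)/\tau_1$, and (6) follows because $e(1+\sqrt3)<8$. If $\mu>\tau_1$, the bound exceeds one. ∎

### 5.2 Proof of Theorem 6: The Finite-Time Bound

In this section $C$ denotes absolute constants, and $c=\gamma^2\beta/2$. Define independent fair bits

$$I_k=\mathbf 1\{y_k(z_1)=x_1\}\quad(k\ge0),\qquad J_k=\mathbf 1\{y_{k-1}(x_3)=x_4\}\quad(k\ge1).$$

Let $\mathcal G_k$ be generated by the bits with index less than $k$.

In the empirical MDP, the advantage of $z_1$ under $\pi_0$ is $g-\gamma^2(\bar J-\frac12)$, where $\bar J$ is the mean of $J_1,\dots,J_N$. Hoeffding's inequality gives the claim for QVI.

*Step 1: a scalar recursion.* The initialization gives $W_k(x_4)=\beta$ and $W_k(x_5)=0$ for all $k$. Hence

$$D_k(z_0)=D_k(x_2)=\beta/2+c(2J_k-1)\qquad(k\ge1),$$

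and both increments equal $\beta/2$ at $k=0$. Put

$$X_k=S_k(z_1)-S_k(z_0),\qquad u_k=X_k^+,\qquad d_k=u_k-u_{k-1}.$$

For $k\ge1$ we have $W_k(x_1)=W_k(x_2)+d_k$, and the optimal policy is greedy exactly when $X_k\ge0$. For $k\ge2$ let $T_k=X_k+2\gamma cJ_{k-1}$, so that $T_k\ge X_k$ and $u_k\le T_k^+$. Substitution in the update rule gives

$$T_{k+1}=T_k+e_k+\gamma I_kd_k,\qquad e_k=g-\tfrac{\gamma^2}2(2J_k-1),\qquad|e_k|\le1. \tag{12}$$

Define $Z_k=T_k-\frac\gamma2u_{k-1}$ and $H_k=T_k-\gamma u_{k-1}$, so that $H_k\le Z_k\le T_k$. Then

$$Z_{k+1}-Z_k=e_k+\gamma(I_k-\tfrac12)d_k.$$

Given $\mathcal G_k$, this increment has mean $g$ and variance

$$\tfrac14(\gamma^4+\gamma^2d_k^2)\ \ge\ (1+d_k^2)/64. \tag{13}$$

The first two updates give $X_1=g+\gamma I_0g/(1-\gamma/2)\in[0,3/2]$ and $T_2=(1+\gamma I_1)X_1+g+c-2(1-\gamma)cJ_1$. Since $\gamma\ge1/2$, we have $0\le H_2\le T_2\le C\beta$.

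*Step 2: first moments.* If $I_k=1$, then $H_{k+1}=H_k+e_k$. If $I_k=0$, then $H_{k+1}=T_k-\gamma u_k+e_k\ge\min(T_k,0)+e_k$. In both cases $H_{k+1}\ge\min(H_k,0)+e_k$. By induction, the negative parts satisfy

$$Z_k^-\le H_k^-\le\max_{2\le j\le k}\Big(-\sum_{i=j}^{k-1}e_i\Big).$$

The $e_i$ are independent with nonnegative mean, so Doob's inequality gives $\mathbb EZ_k^-\le2\sqrt k$. Also $\mathbb EZ_k=\mathbb EZ_2+g(k-2)$, and $T_k^+\le Z_k^++\frac12T_{k-1}^+$ for $k\ge3$. With $K=\sqrt N+gN$, we obtain, for $2\le k\le N+3$,

$$\mathbb EZ_k^-\le CK,\qquad\mathbb E|Z_k|+\mathbb ET_k^+\le C(K+\beta). \tag{14}$$

*Step 3: the time spent at each scale.* Fix $\lambda\ge1$. Let $f$ be the convex $C^1$ function that vanishes on $[8\lambda,\infty)$, has $f''=1/(16\lambda)$ on $(-8\lambda,8\lambda)$, and has slope $-1$ to the left of this interval. It is 1-Lipschitz, and $0\le f(x)\le x^-+2\lambda$. The remainders

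$$\Theta_k=f(Z_{k+1})-f(Z_k)-f'(Z_k)(Z_{k+1}-Z_k)$$

are nonnegative. Using each of the two properties of $f$ together with (14), we get

$$\sum_{k=2}^{N+2}\mathbb E\Theta_k\le\mathbb Ef(Z_{N+3})-\mathbb Ef(Z_2)+g(N+1)\le C\big(K+\min(\lambda,\beta)\big). \tag{15}$$

Suppose $\lambda\le1+T_k<2\lambda$. With conditional probability $1/16$, we have $I_k=I_{k+1}=J_{k+1}=0$ and $J_k=1$. On this event, (12) shows that $T$ moves by at most one in each of the next two steps, and

$$d_{k+2}=T_{k+2}^+-(T_{k+1}-2\gamma c)^+\ \ge\ \min(\lambda,\gamma^3\beta)-3.$$

Moreover, $|d_{k+2}|\le3\lambda$, $|Z_{k+2}|\le4\lambda$ and $|Z_{k+3}|\le8\lambda$. So $\Theta_{k+2}=(Z_{k+3}-Z_{k+2})^2/(32\lambda)$, and (13) gives

$$\mathbb E[\Theta_{k+2}|\mathcal G_{k+2}]\ge\frac{\min(\lambda,\beta)^2}{C\lambda}.$$

Combining this with (15),

$$\sum_{k=2}^N\mathbb P(\lambda\le1+T_k<2\lambda)\le\frac{C\lambda\,\big(K+\min(\lambda,\beta)\big)}{\min(\lambda,\beta)^2}. \tag{16}$$

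*Step 4: summation.* Sum (16) over $\lambda=1,2,4,\dots$ up to $\beta\sqrt N$. The scales $\lambda\le\beta$ contribute at most $C(K+\log\beta)$, and the others at most $C(K+\beta)\sqrt N/\beta$. By (14) and Markov's inequality, the latter bound also holds for $\sum_{k=2}^N\mathbb P(1+T_k\ge\beta\sqrt N)$. Since $X_k\ge0$ implies $T_k\ge0$, and $K\ge\sqrt N$,

$$\sum_{k=1}^N\mathbb P(X_k\ge0)\le C\Big[K\Big(1+\frac{\sqrt N}\beta\Big)+\log\beta\Big].$$

Dividing by $N$ completes the proof. ∎

## 6. Conclusions and Future Work

SQL averages simulated returns of its own greedy policies. Its noise therefore depends on the current policy even in the limit, and its error is governed by the diffusion (4). This gives SQL a systematic preference among equally good policies. The preference can keep SQL on a worse policy for order $\beta^2$ times as many samples as a model-based method needs to reject that policy.

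Equation (4) holds for every limit point on every finite MDP, but we have proved uniqueness only under the hypotheses of Theorems 2 and 5. The remaining degenerate cases are open, and so is the rate of convergence. We also do not know how large $\tau_1/\tau_0$ can be for a given discount factor; Section 4 shows that it can be of order $\beta$. Finally, all our results concern synchronous sampling. Along a single trajectory the greedy policy may also affect which samples are drawn, and the two effects would have to be studied together.
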